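# Pivot Rounding for Graph-Guided Regularization with Concave Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex variants of the graph-guided fused lasso are widely used, but their proximal step is NP-hard, and splitting methods only guarantee critical points. In this paper, we give a global guarantee. The loss is separable and convex, the graph is arbitrary, and each edge has its own concave nondecreasing penalty. We compute a random point whose expected objective is at most the minimum of the loss plus *four* times the regularizer, plus ε. The time is polynomial in the problem size, its numerical ranges and 1/ε. For smooth, strongly convex losses, the factor is linear in the condition number. We also prove limits, assuming the Unique Games Conjecture and NP ⊄ BPP. For a common penalty of order $t^p$ at zero and $t^\gamma$ at infinity, the proximal step has a constant-factor approximation if and only if $p\le1$ or $\gamma\ge1$. In particular, the discrete Mumford–Shah model on general graphs has none. For arbitrary nonnegative separable losses on integer labels, we determine the best factor of every nondecreasing doubling penalty, up to constants depending only on the doubling constant.

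## Introduction

Many estimators in machine learning minimize a loss $\ell$ plus a regularizer $r$:

$$\min_{\mathbf x}\ f(\mathbf x)\equiv\ell(\mathbf x)+r(\mathbf x).\tag{1}$$

In graph-guided models, $r$ penalizes differences between neighboring coordinates. Concave penalties are attractive here because they fuse small differences and barely shrink large ones.

However, even the proximal step of such a regularizer is hard. Zhong and Kwok (2014) avoid this step by averaging the proximal maps of the individual terms, and their guarantee concerns critical points of a surrogate. Recent splitting methods come with rates, again for stationarity (Zhang et al. 2025). These results do not say how the objective value compares with the global minimum.

Global guarantees are known from work on metric labeling. They give constant factors for particular penalties shared by all edges (Kleinberg and Tardos 2002; Chekuri et al. 2005; Li and Anantharam 2019). To our knowledge, no universal constant was known for concave penalties, even for capped-$\ell_1$ penalties whose caps vary across edges.

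In this paper, we show that the constant 4 works for all of them at once when the loss is separable and convex. We solve a standard relaxation in which each coordinate becomes a probability distribution. The classical rounding schemes sample exactly from these distributions. A convex loss also allows the sample to be drawn toward the mean, and our *pivot rounding* uses this freedom to control every concave penalty simultaneously. We then show that, under the complexity assumptions above, no constant is possible for penalties such as the truncated quadratic, and we locate the boundary between the two behaviors.

## Problem Formulation

We consider (1) on the box $[-R,R]^d$, with

$$r(\mathbf x)=\sum_{k=1}^K w_k\,\phi_k(|x_{k_1}-x_{k_2}|),\qquad w_k\ge0.\tag{2}$$

The edges $\{k_1,k_2\}$ form any graph on $\{0,\dots,d\}$, and $x_0=0$ is fixed. Edges to vertex 0 thus give sparsity penalties. The algorithm needs **A2** and either **A1** or **A1′**.

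**(A1)** $\ell(\mathbf x)=\sum_i\ell_i(x_i)$, where each $\ell_i$ is convex and $G$-Lipschitz on $[-R,R]$.

**(A1′)** $\ell$ is $m_\ell$-strongly convex, with $L_\ell$-Lipschitz gradient.

**(A2)** Each $\phi_k:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\phi_k(0)=0$.

The functions (and $\nabla\ell$ under **A1′**) are accessed by evaluation. Uniform random numbers are available, and running times are expected times.

Assumption **A1** includes the proximal step

$$\min_{\mathbf x}\ \frac1{2\eta}\|\mathbf x-\mathbf u\|^2+r(\mathbf x).\tag{3}$$

Here the box with $R=\|\mathbf u\|_\infty$ is no restriction, since clipping to it increases no term.

### Example Regularizers

- Assumption **A2** holds for the capped-$\ell_1$ penalty $\min\{t,\theta\}$, the log-sum penalty $\log(1+t/\theta)$, SCAD, MCP, $t^p$ with $0<p\le1$, and the Potts penalty $\mathbf 1[t>0]$. Types and parameters may be mixed freely.
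- It fails for the truncated quadratic $\min\{t^2,\theta\}$ of the discrete Mumford–Shah, or weak membrane, model (Blake and Zisserman 1987). It also fails for $t^2/(1+t^2)$, for $\log(1+t^2)$, and for the Moreau envelope of the capped-$\ell_1$ penalty. Theorem 2 applies to these four.

## Proposed Algorithm

Let $\Lambda\subset\mathbb R$ be a finite set of labels. For distributions $\mu,\nu$ on $\Lambda$, let $W_\phi(\mu,\nu)$ be the minimum of $\mathbb E\,\phi(|X-Y|)$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Under **A1**, we solve the linear program of Chekuri et al. (2005), with the regularizer multiplied by 4:

$$\min_{\mu_1,\dots,\mu_d}\ \sum_i\mathbb E_{\mu_i}\ell_i+4\sum_k w_kW_{\phi_k}(\mu_{k_1},\mu_{k_2}).\tag{4}$$

Here $\mu_0$ is the point mass at 0. We return $\hat x_i=z(\mu_i)$, where the random map $z$ is shared by all coordinates and defined as follows.

**Pivot rounding.**

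1. *Build a tree*, starting from the block $I=\Lambda$. If $|I|>1$, draw a pivot $c_I$ uniformly from $[\min I,\max I]$ and a threshold $U_I$ uniformly from $[0,1]$. Recurse independently on the sets $I^-$ and $I^+$ of labels of $I$ below and above $c_I$.
2. *Walk down from the root.* At a block $I$, let $\lambda=\mu(I^-)/\mu(I)$. Move to $I^-$ if $U_I<\lambda^2$, and to $I^+$ if $U_I>1-(1-\lambda)^2$. Otherwise, stop and output $z(\mu)=c_I$. At a singleton block, output its label.

The procedure does not depend on the penalties. Its first property is that it never increases a convex loss in expectation.

**Proposition 1** *The output $z(\mu)$ has the law of $VX+(1-V)X'$, where $X,X'\sim\mu$ and $V\sim\mathrm{Unif}[0,1]$ are independent. Hence $\mathbb E\,g(z(\mu))\le\mathbb E_\mu g$ for every convex $g$. The output has the same mean as $\mu$, and variance $\frac23\mathrm{Var}(\mu)$.*

The next Proposition is the main step. It shows that distributions close in transport cost are rounded to nearby points.

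**Proposition 2** *For all $\mu,\nu$ and every $\phi$ satisfying **A2**,*
$$\mathbb E\,\phi(|z(\mu)-z(\nu)|)\le4\,W_\phi(\mu,\nu).$$

Together they give the global guarantee.

**Theorem 1** *Assume **A2**. Let $N=1$ under **A1**, and $N=\lceil2L_\ell/(3m_\ell)\rceil$ under **A1′**. For every $\epsilon>0$, a randomized algorithm returns $\hat{\mathbf x}$ with*

$$\mathbb E f(\hat{\mathbf x})\le\inf_{\mathbf x\in[-R,R]^d}\{\ell(\mathbf x)+4N\,r(\mathbf x)\}+\epsilon.$$

*Its time is polynomial in the input length, $R$, $1/\epsilon$, and either $G$ or $L_\ell$ and $N$.*

The loss keeps coefficient one, so adding a constant to it does not weaken the bound. In particular, the proximal step (3) is 4-approximable. Case **A1′** covers the ridge-regularized graph-guided logistic regression of Zhong and Kwok (2014).

## Beyond Concave Penalties

In this section, no edge uses vertex 0. All edges share one fixed nondecreasing penalty $\phi$, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. The lower bounds use the following hypothesis.

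**(H)** The Unique Games Conjecture (Khot 2002) holds, and NP ⊄ BPP.

We call (3) *$\alpha$-approximable* if a randomized algorithm achieves $\mathbb Ef(\hat{\mathbf x})\le\alpha\inf f+\epsilon$ on every graph, in time polynomial in the input length, $R$, $\sum_kw_k$, $1/\eta$ and $1/\epsilon$.

**Theorem 2** *Assume **H**. Suppose that, for some $p>1>\gamma\ge0$ and $A\ge1$,*

$$t^p/A\le\phi(t)\le At^p\quad(0\le t\le1),\qquad \phi(\lambda t)\le A\lambda^\gamma\phi(t)\quad(\lambda,t\ge1).$$

*Then (3) is not $\alpha$-approximable for any constant $\alpha$.*

Next, we also drop convexity of the loss. In the *labeling problem*, $\mathbf x\in\{0,\dots,n\}^d$ and $\ell=\sum_i\ell_i(x_i)$, where the $\ell_i$ are arbitrary nonnegative tables. Let $s(t)=\phi(t)/t$, and define, over integers,

$$\kappa=\max_{1\le a\le b\le c\le n}\ \frac{s(b)}{\max\{s(a),s(c)\}}.$$

This measures how far the average slope of $\phi$ rises and then falls. It determines the best approximation factor.

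**Theorem 3** *(a) If $\phi(2t)\le\beta\phi(t)$ for all $t$, a randomized polynomial-time algorithm for the labeling problem achieves*
$$\mathbb Ef(\hat{\mathbf x})\le\min_{\mathbf x}\{\ell(\mathbf x)+(4\beta^2+960)\,\kappa\,r(\mathbf x)\}.$$

*(b) Under **H**, for any fixed $\phi$ and $n$, no randomized polynomial-time algorithm always achieves $\mathbb Ef(\hat{\mathbf x})\le(\kappa/40)\min f$.*

Every concave penalty has $\kappa=1$. The penalty $\min\{t^2,M\}$, with $M\le n$ a perfect square, has $\kappa=\sqrt M$.

Finally, the two theorems classify the proximal step for penalties of power type.

**Corollary 1** *Assume **H**. Let $\phi$ be within constant factors of $t^p$ on $(0,1]$ and of $t^\gamma$ on $[1,\infty)$, where $p,\gamma\ge0$. Then (3) is approximable within some constant if and only if $p\le1$ or $\gamma\ge1$.*

## Discussion

With a separable loss, convex penalties can be minimized exactly on a grid (Ishikawa 2003). For the Potts penalty, Kleinberg and Tardos (2002) obtain the factor 2. Their method gives $O(\log n)$ for a general common metric when combined with the embeddings of Fakcharoenphol, Rao, and Talwar (2004). Expansion moves allow different penalties on different edges, but their factor grows with $\max_k\phi_k(n)/\phi_k(1)$ (Boykov, Veksler, and Zabih 2001).

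For the capped-$\ell_1$ penalty with one common cap, Gupta and Tardos (2000) obtain 4, and Chekuri et al. (2005) obtain $2+\sqrt2$. The couplings of Li and Anantharam (2019) give a factor for $t^p$ that diverges as $p\uparrow1$. All these results allow arbitrary separable losses, and the factors 2 and $2+\sqrt2$ remain better than ours in their special cases. Theorem 1 gives one constant for all concave penalties and all mixtures of them.

For the truncated quadratic, the known factor is $O(\sqrt M)$ (Chekuri et al. 2005; Kumar, Veksler, and Torr 2011). Theorem 3 shows that this order is optimal under **H**.

Several ingredients of the proofs are borrowed. The random tree is a one-dimensional Mondrian tree (Roy and Teh 2009), and the averaging under **A1′** is Maurey's argument (Pisier 1981). Lemma 2 combines the rounding rules of Kleinberg and Tardos and of Chekuri et al., on scales chosen as in interpolation theory (Brudnyi and Krugljak 1991). Deriving hardness from a gap between symmetric and asymmetric solutions follows Manokaran et al. (2008) and Ene, Vondrák, and Wu (2013). The layered gadget for Theorem 2 adapts a construction of Lee (2017) for length-bounded cuts.

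## Conclusion

The proximal step of every concave graph-guided regularizer can be solved globally within a factor of 4. Under **H**, this fails for every constant once a bounded penalty is made quadratic at the origin. We do not know whether 4 is optimal. The program (4) has $O(K|\Lambda|^2+d|\Lambda|)$ variables, and attaining the same guarantee at a cost close to that of a splitting method is also open.

## Appendix: Proofs

We use an equivalent description of the tree. Take a unit-rate Poisson process on $\mathbb R\times[0,\infty)$, with the second coordinate viewed as time. Let $c_I$ be the location of the earliest point in $[\min I,\max I]$. By memorylessness, this generates the tree of Step 1. The pivot that separates two labels is then the earliest point between them.

### Proof of Proposition 1

Fix the pivots. By induction, the walk reaches $I$ with probability $\mu(I)^2$, and stops at an internal block $I$ with probability $2\mu(I^-)\mu(I^+)$. These are the probabilities that $X,X'$ both lie in $I$, and that they are separated at $I$. So $z(\mu)$ is distributed as the pivot separating $X$ and $X'$, or as $X$ when they coincide. Over the random tree, this pivot is uniform between them.

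The remaining claims follow from convexity and $\mathbb E[V^2+(1-V)^2]=2/3$. ∎

### Proof of Proposition 2

We may assume that $\phi$ is Lipschitz, by using $\min\{\phi(t),jt\}$ and letting $j\to\infty$. We may also assume that $\mu,\nu$ have full support. Indeed, mixing both with the uniform distribution does not increase $W_\phi$, and almost surely leaves both outputs unchanged once the mixing weight is small enough.

*Step 1: a small perturbation.* Let $\zeta_\tau=(1-\tau)\mu+\tau\nu$. Fix $\tau$ and write $\zeta=\zeta_\tau$. For an internal block $I$ and a signed measure $\sigma$, define

$$J_I(\sigma)=|\sigma(I^-)\zeta(I^+)-\zeta(I^-)\sigma(I^+)|,\qquad d_I=\sum_{y\in I}\frac{\zeta(y)}{\zeta(I)}|y-c_I|.$$

The derivative of $\lambda=\zeta_\tau(I^-)/\zeta_\tau(I)$ has absolute value $J_I(\nu-\mu)/\zeta(I)^2$.

Compare the walks for $\zeta_\tau$ and $\zeta_{\tau+\varepsilon}$, conditionally on the pivots from the root down to and including $I$. Both reach $I$ with probability at most $\zeta(I)^2$. For small $\varepsilon$, they can part at $I$ only if one stops and the other moves to $I^-$ or to $I^+$. Up to $O(\varepsilon^2)$, these two events have probabilities at most $2\varepsilon\lambda J_I(\nu-\mu)$ and $2\varepsilon(1-\lambda)J_I(\nu-\mu)$.

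The walk that continues is a fresh run of pivot rounding on the child, and its output stays on one side of $c_I$. By Proposition 1, its mean distance from $c_I$ equals the mean distance under $\zeta$ conditioned on that child, up to $O(\varepsilon)$. Jensen's inequality now gives

$$\mathbb E\,\phi(|z(\zeta_\tau)-z(\zeta_{\tau+\varepsilon})|)\le2\varepsilon\,\mathbb E\sum_IJ_I(\nu-\mu)\,\phi(d_I)+O(\varepsilon^2).\tag{5}$$

The error is uniform in $\tau$, since all masses are bounded below and there are finitely many blocks.

*Step 2: moving mass between two labels.* Let $a<b$ be labels, $t=b-a$, and $J_I=J_I(\delta_b-\delta_a)$. We claim that

$$\sum_IJ_I\le2,\qquad\mathbb E\sum_IJ_Id_I\le2t.\tag{6}$$

Let $I_*$ be the block at which $a$ and $b$ are separated, and let $c_*$ be its pivot. Then $J_{I_*}=\zeta(I_*)$. For an internal block $I$ strictly below $I_*$ that contains $a$ or $b$, let $O_I$ be the child containing that label and $S_I$ the other child. Then $J_I=\zeta(S_I)$. All other $J_I$ vanish. The sets $S_I$ partition $I_*\setminus\{a,b\}$, which proves the first bound.

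For $y\in S_I$, put $D_y=\max_{v\in O_I}|v-y|$, and put $D_a=D_b=0$. The number $d_I$ is at most the sum of the mean distances from $c_I$ in the two children. As $c_I$ lies between the children, $J_Id_I\le\sum_{y\in S_I}\zeta(y)D_y$. Therefore

$$\sum_IJ_Id_I\le\sum_y\zeta(y)\Gamma_y,\qquad\Gamma_y=\mathbf 1[y\in I_*]\,(|y-c_*|+D_y).$$

It suffices to show $\mathbb E\Gamma_y\le2t$ for every label $y$.

Suppose that $y\le a$. Then $y\in I_*$ exactly when the earliest point of $[y,b]$ lies in $[a,b]$, which has probability $t/(b-y)$. In that event, both $|y-c_*|$ and $D_y$ are at most $b-y$. So $\mathbb E\Gamma_y\le2t$. The case $y\ge b$ is symmetric.

Suppose that $y=a+\xi t$ with $0<\xi<1$. Then $y\in I_*$, and $\mathbb E|y-c_*|=t(\frac12-\xi(1-\xi))$. Let $T$ be the time of the earliest point in $[a,y]$. It is exponential with rate $\xi t$, and $\Pr(c_*>y\mid T)=1-e^{-(1-\xi)tT}$.

If $c_*>y$, then $D_y=\xi t+(a-\min I)$, where $I$ is the block separating $a$ from $y$. The interval $[\min I,a]$ has no point earlier than $T$. Given the process on $[a,b]$, its expected length is thus at most $1/T$. By Frullani's integral,

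$$\mathbb E[D_y;\,c_*>y]\le t\xi(1-\xi)+\xi t\int_0^\infty\frac{e^{-\xi tT}-e^{-tT}}T\,dT=t\xi(1-\xi)+t\xi\log\frac1\xi.$$

Adding the symmetric term for $c_*<y$ gives $\mathbb E\Gamma_y\le t(\frac12+\xi(1-\xi)+\log2)<2t$. This proves (6).

*Step 3: summation.* Take a supporting line $\phi(v)\le e_0+e_1v$ with equality at $v=t$. By **A2**, $e_0,e_1\ge0$, so (6) gives $\mathbb E\sum_IJ_I\phi(d_I)\le2\phi(t)$.

For an optimal coupling $\pi$, we have $\nu-\mu=\sum_{a,b}\pi(a,b)(\delta_b-\delta_a)$. Each $J_I(\cdot)$ is a seminorm, so (5) is at most $4\varepsilon W_\phi(\mu,\nu)+O(\varepsilon^2)$. Since $\phi$ is nondecreasing and subadditive, we may sum this bound over $1/\varepsilon$ consecutive steps from $\mu$ to $\nu$. Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Theorem 1

Let $\Lambda=h\mathbb Z\cap[-R,R]$, where $R/h$ is an integer. Given $\mathbf x$ in the box, put

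$$X_i=h\lfloor x_i/h+U\rfloor,\tag{7}$$

with one shared $U\sim\mathrm{Unif}[0,1)$. Then $\mathbb EX_i=x_i$, $|X_i-x_i|\le h$, and $\mathrm{Var}(X_i)\le h^2/4$. The map preserves order, so $\mathbb E|X_i-X_j|=|x_i-x_j|$. By concavity, $\mathbb Er(\mathbf X)\le r(\mathbf x)$.

Under **A1**, the laws of the $X_i$ show that the value of (4) is at most $\ell(\mathbf x)+4r(\mathbf x)+dGh$. By Propositions 1 and 2, $\mathbb Ef(\hat{\mathbf x})$ is at most this value.

Under **A1′**, let $\bar{\mathbf x}$ be the vector of means of the $\mu_i$, and minimize instead

$$\ell(\bar{\mathbf x})+\frac{m_\ell}2\sum_i\mathrm{Var}(\mu_i)+4N\sum_kw_kW_{\phi_k}(\mu_{k_1},\mu_{k_2}).\tag{8}$$

The first two terms equal $\ell(\bar{\mathbf x})-\frac{m_\ell}2\|\bar{\mathbf x}\|^2$ plus a linear function of the $\mu_i$. With the couplings as variables, (8) is thus a convex program over a polytope. By (7), its value is at most $\ell(\mathbf x)+4Nr(\mathbf x)+m_\ell dh^2/8$.

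Let $\mu_i^{(N)}$ be the law of the average of $N$ independent samples from $\mu_i$. Return $\hat x_i=z(\mu_i^{(N)})$, using the grid of spacing $h/N$. Averaging $N$ independent copies of an optimal coupling gives $W_\phi(\mu^{(N)},\nu^{(N)})\le NW_\phi(\mu,\nu)$, by subadditivity. Proposition 1 and smoothness give

$$\mathbb E\ell(\hat{\mathbf x})\le\ell(\bar{\mathbf x})+\frac{L_\ell}{3N}\sum_i\mathrm{Var}(\mu_i).$$

As $L_\ell/(3N)\le m_\ell/2$, Proposition 2 bounds $\mathbb Ef(\hat{\mathbf x})$ by (8).

In both cases, choose $h$ so that the grid error is at most $\epsilon/2$, and solve the program to accuracy $\epsilon/2$. ∎

### A Common Reduction

Fix a prime $q$. Consider systems of equations $\sigma(v)-\sigma(v')=c$ over $\mathbb Z_q$, with nonnegative weights summing to one. We use the following result of Khot et al. (2007), which rests on Mossel, O'Donnell, and Oleszkiewicz (2010).

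*Under the Unique Games Conjecture, there is $c_q>0$ such that, for every sufficiently small $\delta>0$, it is NP-hard to distinguish systems in which some assignment violates weight at most $\delta$ from those in which every assignment violates weight at least $c_q\sqrt\delta$.*

This is their gap for Γ-MAX-2LIN($q$) at correlation $\rho=1-\delta$. The satisfied weights are arbitrarily close to $\rho+(1-\rho)/q$ and to $q$ times the noise stability of a Gaussian half-line of measure $1/q$. The latter is $1-\Theta_q(\sqrt\delta)$.

Let $\deg(v)$ be half the total weight of the occurrences of $v$, so that the degrees sum to one. A partial assignment *breaks* an equation if it violates it or assigns exactly one of its two ends.

**Lemma 1** *Assume **H**, and fix $q$ and $B$. For sufficiently small $\delta$, no randomized polynomial-time procedure solves the following task with probability at least $1/4$. The input is a system whose minimum violated weight is at most $\delta$, and a set $V'$ of variables with $\deg(V')\ge\delta$. The output is a partial assignment on $V'$ that assigns at least half of its degree, and breaks weight at most $B\delta$ among the equations inside $V'$.*

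*Proof.* Success can be checked, and hence amplified. Apply the procedure repeatedly to the unassigned variables. After $O(\log(1/\delta))$ rounds, their degree is below $\delta$, and we assign them arbitrarily. A violated equation either touches these last variables or was broken in some round. The violated weight is thus $O((B+1)\delta\log(1/\delta))$, which is below $c_q\sqrt\delta$ for small $\delta$. This distinguishes the two cases. ∎

Both lower bounds solve this task in the same way. A *gadget* is a small instance with $n_1$ special vertices, called ports. The ports are indexed by pairs $(i,s)$ with $s\in\mathbb Z_q$, and the gadget is invariant under the rotation $s\mapsto s+1$.

Each $v\in V'$ receives a copy of the gadget, with costs multiplied by $\rho_v=\deg(v)/\deg(V')$. For each equation $\sigma(v)-\sigma(v')=c$ inside $V'$, edges called *links* join $(v',i,s)$ to $(v,i,s+c)$ for all $i,s$.

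*Encoding.* Given an assignment $\sigma$ and a labeling $y^0$ of the gadget, rotate $y^0$ so that port $(v,i,s)$ receives $y^0(i,s-\sigma(v))$. Links of satisfied equations then cost zero.

*Decoding.* Given integers on the ports, let $Y_v(s)$ be the vector, indexed by $i$, of the integers at $(v,i,s)$. If $Y_v$ is constant, call the copy *symmetric* and leave $v$ unassigned. Otherwise, the $q$ rotations of $Y_v$ are distinct, because $q$ is prime. Let $\sigma(v)$ be the starting index of the lexicographically smallest rotation. This rule commutes with rotations, so an equation is broken only if one of its links joins different integers.

### Proof of Theorem 2

Suppose that (3) is $\alpha$-approximable. Put

$$\omega=q^{\gamma-1},\qquad P=2A(8q)^\gamma+A8^pq^\gamma,\qquad Q=q\,\omega^{1/p}/A.$$

The ratio $Q/P$ has order $q^{(1-\gamma)(1-1/p)}$. So we can fix a prime $q\ge5$ with $Q\ge4(\alpha(P+2)+1)$.

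Given $\delta$, let $H=\lceil1/\delta\rceil$. We work with $\mathbf y=\mathbf x/H$ and $\psi(t)=\phi(Ht)/\phi(H)$. Monotonicity and the growth assumption give

$$1\le\psi(t)\le At^\gamma\quad(t\ge1),\qquad\min\{t,1\}\le A\psi(t)+\delta\quad(t\ge0).\tag{9}$$

A *spring* is a path of $M$ edges, each with weight $\omega M^{p-1}/(qH^p)$ in (2). Choose $M\ge8H$ so large that this weight is at least $AQ$. Suppose that the $y$-values of its ends differ by $\Delta$.

- If $\Delta\le8$, linear interpolation costs at most $A\omega\Delta^p/q$.
- Every labeling costs at least $\min\{Q,\ \omega\Delta^p/(Aq)\}$. Indeed, either some edge has $x$-difference above 1, or Jensen's inequality applies to $t^p$.

*The instance.* The ports are $(i,s)$ for $0\le i\le2q$. For $i<2q$, join $(i,s)$ to $(i+1,s)$ by a spring, and to $(i+1,s+1)$ by a direct edge of cost $\psi/q$. A link for an equation of weight $w$ has cost $w\psi/(\delta n_1A(8q)^\gamma)$.

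Let $n_2$ be the number of vertices created so far in all copies. Choose $\eta$ so that the loss is $\tau\|\mathbf y-\mathbf u/H\|^2$, with $\tau=1/((8q)^2n_2)$. To every port in layers $0$ and $2q$, attach $\lceil Q/\tau\rceil$ leaves by edges of cost $Q\psi$. The target $u/H$ is $8q$ for the leaves of layer $2q$, and 0 for all other vertices. The loss is not multiplied by $\rho_v$. For fixed $\delta$, the size and all numerical ranges are polynomially bounded.

*The optimum is small.* Let $y^0(i,s)=8\min\{(i-s)_+,q\}$ for $0\le s<q$. Interpolate the springs, and put the leaves at their targets. Only the $2q$ direct edges with $s=q-1$ can have positive cost, and exactly $q^2$ springs are stretched, each by 8. The edges of the gadget therefore cost at most $P$.

Encode an assignment that violates weight at most $\delta$. The links cost at most 1, and so does the loss. Hence $\inf f\le P+2$. Run the algorithm with $\epsilon=1$. With probability at least $1/2$, it returns $\mathbf y$ of cost at most $Q/2$.

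*Symmetric copies are expensive.* Decode the integers $\lfloor y+U\rfloor$, with one shared $U\sim\mathrm{Unif}[0,1)$. In a symmetric copy, the values in each layer lie in an interval of length 1. Suppose that such a copy costs less than $\rho_vQ$, including its loss.

Each end port then has a leaf within distance 1 of its target, and is itself within distance 1 of that leaf. So the numbers $\Delta_i=|y(i+1,0)-y(i,0)|$ sum to at least $8q-4\ge7q$. For the indices with $\Delta_i\ge3$, put $e_i=\Delta_i-2\ge1$. These $e_i$ sum to at least $7q-6q=q$.

For such an index, all $q$ direct edges and $q$ springs between layers $i$ and $i+1$ span at least $e_i$. No spring costs $Q$ or more before scaling, so together they cost at least

$$1+\omega e_i^p/A\ \ge\ \omega^{1/p}e_i/A.$$

Summing over $i$ and scaling gives at least $\rho_vQ$, a contradiction. Since the total cost is at most $Q/2$, at least half of the degree is assigned.

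*Few equations are broken.* A link spanning $\Delta$ joins different integers with probability $\min\{\Delta,1\}$. By (9), the expected broken weight is at most

$$\delta n_1\big(A^2(8q)^\gamma Q/2+1\big)\equiv B\delta/2.$$

The constant $B$ does not depend on $\delta$. By Markov's inequality, the whole procedure succeeds with probability at least $1/4$. For small $\delta$, this contradicts Lemma 1. ∎

### Proof of Theorem 3(b)

We may assume $\kappa\ge40$, since factors below one are impossible. Let $a,b,c$ attain $\kappa$, and scale $\phi$ so that $\phi(b)=1$. Then $s(a),s(c)\le1/(b\kappa)$, and monotonicity gives $c\ge\kappa b$. Put $m=\lceil b/a\rceil+1$ and $T=ma$, so that $b+a\le T\le3b$. By Bertrand's postulate, there is a prime $q\in[c/(2T),c/T]$.

The gadget is a cycle on $j=0,\dots,mq-1$, with edge weights $1/q$. Vertex $j$ is the port $(j\bmod m,\lfloor j/m\rfloor)$. Its loss is 0 on labels congruent to $ja$ modulo $T$, and 1 elsewhere.

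The labeling $j\mapsto ja$ costs at most

$$m\phi(a)+\phi(c)/q\le Ts(a)+2Ts(c)\le9/\kappa.$$

A symmetric labeling costs at least 1. This is clear if its loss is positive. Otherwise, its $m$ increments over one period sum to zero, and each is congruent to $a$ modulo $T$. One of them is thus at most $a-T\le-b$, and it occurs $q$ times around the cycle.

Give the links of an equation of weight $w$ the weight $w/(\delta\kappa n_1\phi(n))$. Encoding shows that $\min f\le10/\kappa$. A $(\kappa/40)$-approximation then has cost at most $1/2$ with probability at least $1/2$. Decoding assigns at least half of the degree, and breaks weight at most $\delta\kappa n_1\phi(n)/\phi(1)$. This contradicts Lemma 1. ∎

### Proof of Theorem 3(a)

We construct a shared rounding that maps each $\mu$ to a sample with law exactly $\mu$, and has expected edge cost at most $C\,W_\phi(\mu,\nu)$, where $C=(4\beta^2+960)\kappa$. The theorem follows by solving (4) with $C$ in place of 4.

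We first record a conditioning inequality. Take a partition into cells, a coupling $\pi$ of $\mu,\nu$, and a cost $\varrho(a,b)\in[0,\bar\varrho]$ on pairs in a common cell. Write $\mu_I,\nu_I$ for the conditional laws on a cell $I$, and $W_\varrho$ for the transport cost. Then

$$\sum_I\min\{\mu(I),\nu(I)\}\,W_\varrho(\mu_I,\nu_I)\le\mathbb E_\pi[\varrho;\text{ same cell}]+2\bar\varrho\,\pi(\text{different cells}).\tag{10}$$

To see this, let $M_I=\max\{\mu(I),\nu(I)\}$. The marginals of $\pi|_{I\times I}/M_I$ are dominated by $\mu_I$ and $\nu_I$, so it extends to a coupling of them. Multiply its cost by $M_I$, and use $\sum_I(M_I-\pi(I\times I))\le2\pi(\text{different cells})$.

**Lemma 2** *Let $\psi$ satisfy **A2** and be positive on $(0,\infty)$. On a finite set $\Lambda$ of consecutive integers, there is a polynomial-time shared rounding with exact marginals and expected $\psi$-cost at most $160\,W_\psi(\mu,\nu)$.*

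*Proof.* For $t>|\Lambda|$, redefine $\psi(t)=\psi(|\Lambda|)\sqrt{t/|\Lambda|}$. Then $\psi$ is nondecreasing and unbounded, while $\psi(t)/t$ is nonincreasing and tends to 0. Let $h_0=1$. Let $h_{j+1}$ be the least power of two at which $\psi$ has at least doubled and $\psi(t)/t$ has at least halved, compared with $h_j$. One of these conditions fails at $h_{j+1}/2$, so either

$$\text{(i)}\ \ \psi(h_{j+1})\le4\psi(h_j)\qquad\text{or}\qquad\text{(ii)}\ \ \psi(h_j)/h_j\le4\psi(h_{j+1})/h_{j+1}.$$

Put $g_j(t)=\psi(h_j)\min\{1,t/h_j\}$. Summing geometric series over $h_j\le t$ and over $h_j>t$ gives $\sum_jg_j(t)\le4\psi(t)$.

Take nested partitions of $\mathbb Z$ into cells of length $h_j$, with uniform offsets. Start from the smallest cell containing $\Lambda$, which exists almost surely. Walk down to a single label, choosing each child with its conditional probability. All distributions share the random choices, which are independent across cells. Two walks both reach $I$ with probability at most $\min\{\mu(I),\nu(I)\}$.

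We bound the cost incurred when they part in a cell of length $h_{j+1}$. Below, $t=|a-b|$ under an optimal coupling $\pi$.

In case (i), draw shared uniform pairs (child, threshold) until the threshold falls below the child's conditional probability. Two walks then disagree with probability at most twice the total variation distance of their choices. Apply (10) with $\varrho$ the indicator of different children, and average over the offsets. The cost is at most

$$4\psi(h_{j+1})\,\mathbb E_\pi\min\{1,t/h_j\}\le16\,\mathbb E_\pi g_j(t).$$

In case (ii), choose the child by a shared quantile. Let $\varrho\le h_{j+1}/h_j$ be the distance between child indices. The quantile coupling is optimal for $\varrho$, and walks that part end at cost at most $\psi(2\varrho h_j)\le2\varrho\psi(h_j)$. The right side of (10) has mean at most $3\,\mathbb E_\pi\min\{t,h_{j+1}\}/h_j$. By (ii), the cost is at most $24\,\mathbb E_\pi g_{j+1}(t)$.

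The total is at most $40\,\mathbb E_\pi\sum_jg_j(t)\le160\,W_\psi(\mu,\nu)$. ∎

Now let $t_0$ minimize $s$ on $\{1,\dots,n\}$. Define $\psi(0)=0$ and

$$\psi(t)=\min_{a\in\{1,\dots,t_0\}}\phi(a)(1+t/a)\quad(t>0),\qquad\chi(t)=\sum_{j=1}^t\min_{j\le c\le n}s(c).$$

The function $\psi$ is concave. For integers $t\le t_0$, we have $\phi(t)/\kappa\le\psi(t)\le2\phi(t)$. The lower bound uses monotonicity when $a\ge t$, and $s(t)\le\kappa s(a)$ when $a<t$.

The function $\chi$ is convex and nondecreasing, and $s(t_0)t\le\chi(t)\le\phi(t)$. If $t\ge2t_0$, each of its terms with $j\ge t/2$ is at least $s(j)/\kappa\ge\phi(t)/(\beta\kappa t)$. Hence, for all integers $0\le t\le n$,

$$\phi(t)\le2\beta\kappa\chi(t)+\beta\phi(t_0).$$

Partition the integers into cells of length $t_0$, with a uniform offset. Each distribution selects the cell containing its quantile at a shared uniform level. It then applies Lemma 2, with $\psi$, to its conditional law on that cell. The marginals are exact.

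Suppose that two quantiles differ by $t$. Their cells differ with probability at most $t/t_0$, and in that event the cost is at most

$$\phi(t+2t_0)\le\beta\phi(t)+\beta^2\phi(t_0)\le2\beta^2\kappa\chi(t)+2\beta^2\phi(t_0).$$

Since $\phi(t_0)t/t_0\le\chi(t)$, different cells contribute at most $4\beta^2\kappa\,\mathbb E\chi(t)$. The quantile coupling is optimal for convex costs, so this is at most $4\beta^2\kappa W_\phi(\mu,\nu)$.

For equal cells, apply (10) with $\varrho=\psi$, $\bar\varrho=2\phi(t_0)$, and a coupling optimal for $\phi$. The right side has mean at most $2W_\phi+4s(t_0)\mathbb E_\pi|a-b|\le6W_\phi$. Equal cells thus contribute at most $\kappa\cdot160\cdot6\,W_\phi(\mu,\nu)$. ∎

### Proof of Corollary 1

If $p>1>\gamma$, Theorem 2 applies. Otherwise, $s$ is within constant factors of a function that is monotone, or that first decreases and then increases. So the penalties $\phi(h\,\cdot)$ have $\kappa$ and $\beta$ bounded uniformly in $h$ and $n$.

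Apply Theorem 3(a) on the grid of (7), with $h\le1$. Rounding any $\mathbf x$ by (7) adds at most $dh^2/(8\eta)$ to the expected loss. A difference $t\ge h$ at most doubles, and so costs at most $\beta\phi(t)$. A difference $t<h$ has expected cost $\phi(h)t/h$, which is $O(\phi(t))$ if $p\le1$ and $O(h)$ if $p>1$. A polynomially small $h$ makes the total additive error at most $\epsilon$. ∎
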